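# Weighted $\ell_{2,1}$ Minimization Attains the Polynomial-Time Threshold for Block Sparse Recovery with Prior Support Information, under a Lower Restricted Isometry Bound and Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much prior block support information is worth to a decoder that runs in polynomial time. The measurement matrix has column blocks of norm at most one and satisfies a lower restricted isometry bound of order $tk$. We consider any fixed number of support estimates, with arbitrary relative sizes and accuracies, that together miss a positive fraction of the support. We give a closed formula for a critical order $t_*$. If $t>t_*$ and $k$ is large, weighted $\ell_{2,1}$ minimization with explicit non-uniform weights is stable and robust. If $t<t_*$, no polynomial-time decoder succeeds for all such matrices, even without noise, unless the randomized exponential time hypothesis fails. The same dichotomy holds for repetitions of an arbitrary finite support model with outliers. For every $p<1$, weighted $\ell_{2,p}-\alpha\ell_{2,q}$ minimization is exact on an interval of orders below $t_*$, where under the same hypothesis its minimizer cannot be computed in polynomial time.

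*Mathematics subject classification:* 94A12, 90C26, 68Q17.

*Key words:* Compressed sensing, Block sparsity, Prior block support information, Optimal weights, Computational threshold.

## 1. Introduction

Consider the recovery of $x\in\mathbb R^n$ from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{N\times n}$ and $z$ is noise. The signal is divided into blocks $x[i]\in\mathbb R^{d_i}$, $1\le i\le m$, and $A$ into the corresponding column blocks $A[i]$. We write $\|x\|_{2,0}$ for the number of nonzero blocks and $\|x\|_{2,r,\mathrm w}=(\sum_i\mathrm w_i^r\|x[i]\|_2^r)^{1/r}$, omitting $\mathrm w$ when all weights are one. The signal is block $k$-sparse if $\|x\|_{2,0}\le k$ [10].

Often several estimates of the block support are available, some more reliable than others. We describe them as in [13, 19, 21].

**(H)** The sets $\tilde T_1,\dots,\tilde T_L\subseteq\{1,\dots,m\}$ are disjoint and $|\tilde T_j|=\rho_jk$. A set of blocks is *admissible* if it has at most $\nu_j\rho_jk$ elements in each $\tilde T_j$ and at most $\kappa k$ other elements, where $\kappa=1-\sum_j\nu_j\rho_j$. The numbers $\rho_j>0$ and $\nu_j\in[0,1]$ are fixed rationals, $k$ makes all these counts integers, and $m$ is unrestricted.

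Liu and Wan [19] proposed to exploit this information by solving
$$\min_{x'}\big\{\|x'\|_{2,p,\mathrm w}^p-\alpha\|x'\|_{2,q,\mathrm w}^p:\ y-Ax'\in\mathcal B\big\},\tag{1.2}$$
where $0<p\le1\le q\le2$, $0\le\alpha\le1$, and $\mathcal B$ describes the noise. They proved a sufficient condition on the block restricted isometry constant $\delta_{tk|\mathcal I}$ under which a global minimizer is close to $x$. The case $p=1$, $\alpha=0$ is the convex program
$$\min_{x'}\big\{\|x'\|_{2,1,\mathrm w}:\ y-Ax'\in\mathcal B\big\},\tag{1.3}$$
studied in [13] and, for scalar blocks, in [11, 21]. The conditions in these papers improve on the unweighted ones when the accuracies $\nu_j$ exceed $1/2$. For Gaussian matrices, the best weights in (1.3) are studied in [8].

These results leave open how the weights should be chosen for a general matrix. They also leave open whether the better guarantees of a nonconvex objective can be realized by any efficient algorithm. Sharpness results such as [5] concern one particular decoder. Nonconvex $\ell_p$ minimization is NP-hard [12], but that says nothing about matrices satisfying a recovery condition. We answer both questions for the following class of matrices.

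**Definition 1.1.** The matrix $A$ is *normalized* if $\|A[i]\|_{2\to2}\le1$ for all $i$. Its lower block restricted isometry bound of order $s$ is
$$\lambda_s(A)=\min\{\|Av\|_2^2:\ \|v\|_2=1,\ \|v\|_{2,0}\le s\}.$$

Dividing any matrix by $(1+\delta_{1|\mathcal I})^{1/2}$ gives a normalized matrix with $\lambda_s\ge(1-\delta_{s|\mathcal I})/(1+\delta_{1|\mathcal I})$. So our recovery results also apply under the two-sided condition of [19].

Fix a rational $\lambda\in(0,1)$. Let $g(\beta)=4\beta$ for $0\le\beta\le\frac12$ and $g(\beta)=1/(1-\beta)$ for $\frac12\le\beta<1$. For $0\le\nu\le\frac12$ define
$$\Psi(\nu)=\nu\,g\big((1-\lambda)(1-\nu)\big),\qquad w(\nu)=\min\Big\{1-2\nu,\ \frac{\lambda(1-\nu)}{\nu+\lambda(1-\nu)}\Big\}.\tag{1.4}$$
For $\nu\ge\frac12$ put $\Psi(\nu)=1-\lambda$ and $w(\nu)=0$. The critical order is
$$t_*=\kappa\,g(1-\lambda)+\sum_{j=1}^L\rho_j\Psi(\nu_j).\tag{1.5}$$

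Suppose that $\kappa>0$ and $k$ is large, and consider all normalized matrices with $\lambda_{tk}(A)\ge\lambda$. We prove the following.

- If $t>t_*$, then (1.3), with weight $w(\nu_j)$ on $\tilde T_j$ and weight one elsewhere, recovers every signal with admissible support.
- If $t<t_*$, then no polynomial-time decoder does so, assuming the randomized exponential time hypothesis.
- For every $p<1$, the method (1.2) with suitable weights recovers all these signals for a range of $t<t_*$. The obstruction at $t_*$ is therefore computational.

The closest lower bounds that we know of concern sparse regression without prior information. They show that a dependence on a restricted eigenvalue or condition number is unavoidable [15, 18, 25], and do not locate a threshold for exact recovery. It is also hard to certify restricted isometry [24] and to find approximately sparse vectors in a subspace [2, 4]. We need a version of the last statement in which the hidden vector is a unique indicator vector, and we prove it in Lemma 2.7.

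Several ideas come from earlier work. Lemma 2.2 refines the use of Maurey's sampling method in [17, 22], and its quantity $V$ is a squared $k$-support norm [1]. Lemma 2.7 uses the Dirac combs of the discrete uncertainty principle [9], and groups variables in the spirit of [7].

Section 2 collects terminology and lemmas. Section 3 states the main theorems, Section 4 evaluates them in examples, and Section 5 concludes. The proofs are in Appendices A–H.

## 2. Terminologies and Lemmas

The vector $x_T$ agrees with $x$ on the blocks in $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator of $T$. As in [19], the noise sets $\mathcal B^{\ell_2}(\varepsilon)$, $\mathcal B^{BDS}(\varepsilon)$ and $\mathcal B^{DS}(\varepsilon)$ are defined by $\|z\|_2\le\varepsilon$, $\|A^{\mathsf T}z\|_{2,\infty}\le\varepsilon$ and $\|A^{\mathsf T}z\|_\infty\le\varepsilon$, respectively.

The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $r$ variables in time $O(2^{cr})$.

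A *polynomial-time decoder* for a class of pairs $(A,x)$ is a randomized algorithm that receives rational $A$ and $y=Ax$, the prior information, and an accuracy $\zeta>0$. It runs in time polynomial in the input length. With probability at least $2/3$ it returns $\hat x$ with $\|\hat x-x\|_2\le\zeta$.

For $u\ge0$ define
$$\psi(u)=\min\{u,1\}+\max\{u,u^2\}-\frac{u^2}{1-\lambda}.$$
This function is strictly concave and continuously differentiable, with its maximum at $u=1-\lambda$. Put
$$a(\nu)=\max_{u\ge0}\{\psi(u)+2w(\nu)u\},\qquad b(\nu)=\max_{u\ge0}\{\psi(u)-2w(\nu)u\}.\tag{2.1}$$
For $\pi\in[0,1]^m$ and a set $T$ of blocks, let
$$\operatorname{cost}_\pi(T)=\sum_{i\in T}a(\pi_i)+\sum_{i\notin T}b(\pi_i).$$

**Lemma 2.1.** *The function $\Psi$ is concave and continuously differentiable on $[0,1]$, and*
$$\Psi(\nu)=\nu a(\nu)+(1-\nu)b(\nu),\qquad \Psi'(\nu)=a(\nu)-b(\nu)\ge0.$$
*In particular $b(0)=0$, $a(0)=g(1-\lambda)$, and*
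$$\operatorname{cost}_\pi(T)=\sum_i\big[\Psi(\pi_i)+\Psi'(\pi_i)(\mathbf 1_T(i)-\pi_i)\big].\tag{2.2}$$

**Lemma 2.2.** *Let $A$ be normalized with $\lambda_s(A)\ge\lambda$. Let $0<s'<s-1$ and $\gamma=s'/(s-1-s')^2$. Given $h$ with $\|h\|_{2,0}>s'$, choose $\tau>0$ so that $u_i=\|h[i]\|_2/\tau$ satisfies $\sum_i\min\{u_i,1\}=s'$. Put*
$$V=\tau^2\sum_i\max\{u_i,u_i^2\},\qquad X=(1-\lambda)\tau^2\Big(\sum_i\psi(u_i)-s'\Big).$$
*Then*
$$-\|Ah\|_2^2-\lambda\gamma V\le X\le\tau^2s'-\lambda V,\tag{2.3}$$
$$V\ge\max\big\{\|h\|_2^2,\ \tau^2s',\ \|h\|_{2,1}^2/s'\big\}.\tag{2.4}$$

The next three lemmas are known. The first follows from the isolation theorem of [6] and the sparsification lemma of [16].

**Lemma 2.3 ([6, 16]).** *Under rETH there is a constant $C$ with the following property. No randomized algorithm running in time $2^{o(r)}$ finds, with probability $2^{-o(r)}$, the solution of every uniquely satisfiable 3-CNF formula with $r$ variables and at most $Cr$ clauses.*

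**Lemma 2.4 ([20, Lemma 2.7 and Theorem 3.3]).** *Let $\mathbb F$ be a field and $Z\subseteq\mathbb F^n$ a nonzero subspace. Let $Z^2$ be the span of the coordinatewise products of two elements of $Z$. Then $\operatorname{St}=\{v:vZ^2\subseteq Z^2\}$ is spanned by the indicators of the parts of a partition of the coordinates, and $\dim\operatorname{St}\ge2\dim Z-\dim Z^2$.*

For a finite subset $U$ of an abelian group, let $\mathcal E(U)$ count the solutions of $v_1-v_2=v_3-v_4$ in $U$. A *coset progression* of dimension $e$ is a set $\{v_0+\sum_{i=1}^e l_iv_i+v:\ 0\le l_i<L_i,\ v\in G_0\}$, where $G_0$ is a subgroup and all the listed sums are distinct. The following combines the Balog–Szemerédi–Gowers theorem with the Green–Ruzsa theorem.

**Lemma 2.5 ([23, Section 2.5], [14, Theorem 1.1]).** *For every $c>0$ there is $C\ge1$, independent of the group, with the following property. If $\mathcal E(U)\ge c|U|^3$, then some $U_1\subseteq U$ with $|U_1|\ge|U|/C$ lies in a coset progression of dimension at most $C$ and size at most $C|U_1|$.*

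The last two lemmas supply the computational lower bound.

**Lemma 2.6.** *For every $K\ge1$, the following holds for all sufficiently large primes $Q$ and all $D\ge1$. Equip $\mathbb G=\mathbb F_Q^{2D}$ with a nondegenerate symmetric bilinear form, and let $F(\xi,v)=Q^{-D}\exp(2\pi\mathrm i\langle\xi,v\rangle/Q)$. Let $S_1\subseteq\mathbb G$ be the common zero set of some polynomials of degree at most three. Suppose that $U\subseteq S_1$ meets no affine subspace of dimension at least $D$ that is contained in $S_1$. If $U'\subseteq\mathbb G$ and $|U|,|U'|\le KQ^D$, then the submatrix $F_{U',U}$ has operator norm at most $1/4$.*

**Lemma 2.7.** *Assume rETH and fix $\epsilon\in(0,\frac12)$. No randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. The input is a finite set $S$ partitioned into $\ell$ cells, and a matrix $B\in\mathbb Q^{S\times S}$ with $\|B\|_{2\to2}\le2$. It is promised that some $T_*\subseteq S$ meets every cell exactly once, that $B\mathbf 1_{T_*}=0$, and that*
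$$\min_{c\in\mathbb R}\|f-c\mathbf 1_{T_*}\|_2\le4\|Bf\|_2+\frac{\epsilon}{\sqrt\ell}\|f\|_1\qquad\text{for all }f\in\mathbb R^S.\tag{2.5}$$
*The task is to find $T_*$.*

## 3. Main Results

We first give a recovery guarantee for non-strictly block sparse signals. It is unconditional and allows arbitrary block lengths.

**Theorem 3.1.** *Let $\pi\in[0,1]^m$, $\mathrm w_i=w(\pi_i)$, $0<\eta\le1$ and $s_*\ge12/(\eta^3(1-\lambda))$. Suppose that $A$ is normalized and*
$$\lambda_{(1+3\eta)s_*}(A)\ge\lambda.$$
*Let $z\in\mathcal B$ in (1.1), and let $\hat x$ solve (1.3). Then, for every $T$ with $\operatorname{cost}_\pi(T)\le s_*$ and every $q\in[1,2]$,*
$$\|\hat x-x\|_{2,q}\le(2s_*)^{\frac1q-\frac12}\Big(C_{\mathcal B}\,\varepsilon+\frac{4\|x_{T^c}\|_{2,1,\mathrm w}}{c_0\sqrt{s_*}}\Big),\qquad c_0=\frac{\eta\lambda(1-\lambda)}6.\tag{3.1}$$
*The constant $C_{\mathcal B}$ is $2/\sqrt{c_0}$ for $\mathcal B^{\ell_2}(\varepsilon)$, $2\sqrt{2s_*}/c_0$ for $\mathcal B^{BDS}(\varepsilon)$, and $2\sqrt{2s_*\max_id_i}/c_0$ for $\mathcal B^{DS}(\varepsilon)$.*

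We prove optimality for a class of priors that is much larger than (H). A *support model* is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,m_0\}$ that is closed under taking subsets. It may encode overlapping estimates, mutual exclusions, or the structured supports of [3].

Fix $\mathcal F$ and $\kappa>0$. For $m\ge Rm_0$, divide the first $Rm_0$ blocks into $R$ groups of $m_0$ blocks. Let $\mathcal F_R$ consist of the sets whose trace on every group belongs to $\mathcal F$ and that have at most $\kappa R$ further elements. Define
$$t(\mathcal F,\kappa)=\kappa\,g(1-\lambda)+\max\Big\{\sum_{i=1}^{m_0}\Psi(\pi_i):\ \pi\in\operatorname{conv}\{\mathbf 1_T:T\in\mathcal F\}\Big\}.\tag{3.2}$$

**Theorem 3.2.** *Fix $\mathcal F$, $\kappa>0$ and $t>0$. Consider the pairs $(A,x)$, with $m$ unrestricted, for which $A$ is normalized, $\lambda_{tR}(A)\ge\lambda$, and the block support of $x$ belongs to $\mathcal F_R$.*

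*(i) Let $t>t(\mathcal F,\kappa)$ and let $\pi$ attain the maximum in (3.2). Use the weights $w(\pi_i)$ in every group and weight one elsewhere. For all large $R$, the bound (3.1) holds for every $T\in\mathcal F_R$, with $s_*=R\,t(\mathcal F,\kappa)$ and a fixed $\eta>0$. For these $R$ there is a polynomial-time decoder.*

*(ii) Let $t<t(\mathcal F,\kappa)$ and assume rETH. Then there is no polynomial-time decoder, even for large $R$ only, and even if all blocks have a prescribed common length $d\ge1$.*

For the non-uniform estimates of [19], this gives the threshold stated in the introduction.

**Theorem 3.3.** *Assume (H) with $\kappa>0$, and fix $t>0$. Consider the pairs $(A,x)$ for which $A$ is normalized, $\lambda_{tk}(A)\ge\lambda$, and $x$ has admissible block support.*

*(i) Let $t>t_*$. Use weight $w(\nu_j)$ on $\tilde T_j$ and weight one elsewhere. For all large $k$, the bound (3.1) holds for every admissible $T$, with $s_*=t_*k$ and a fixed $\eta>0$. For these $k$, the program (1.3) gives a polynomial-time decoder.*

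*(ii) Let $t<t_*$ and assume rETH. Then there is no polynomial-time decoder, even for large $k$ only and a prescribed common block length.*

**Remark 3.1.** No minimum accuracy is needed for an estimate to be useful. The function $\Psi$ is strictly concave on $[0,\frac12]$, so $\Psi(\nu)<\nu g(1-\lambda)$ for $\nu>0$. Every estimate of positive accuracy therefore lowers $t_*$. By Jensen's inequality, splitting an estimate into parts of known accuracy never raises $t_*$. The value $1/2$ has a different role here: it is the accuracy at which the weight $w(\nu)$ reaches zero.

We now compare the threshold with the nonconvex method.

**Theorem 3.4.** *Assume (H) with $\kappa>0$, and let $0<p<1$, $0\le\alpha\le1$ and $1\le q\le2$. Define*
$$a_p=\max_{u\ge0}\{\psi(u)+2(1-\lambda)^{1-p}u^p\},\qquad t_p=\kappa a_p+\sum_j\rho_j\Psi(\nu_j).$$
*Then $t_p<t_*$. Let $t>t_p$, let $k$ be large, and let $A$ be normalized with $\lambda_{tk}(A)\ge\lambda$. Use weight $w(\nu_j)^{1/p}$ on $\tilde T_j$ and weight one elsewhere. Then every $x$ with admissible block support is the unique solution of (1.2) with $y=Ax$ and $\mathcal B=\{0\}$.*

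**Remark 3.2.** For $t_p<t<t_*$, the minimizer of (1.2) is unique and equals the signal. Under rETH it nevertheless cannot be computed in polynomial time on this class. This applies in particular to reweighted least squares, difference-of-convex iterations and ADMM, with any initialization, when the total running time is polynomial.

**Remark 3.3.** The hard matrices in Theorems 3.2 and 3.3 also satisfy an upper restricted isometry bound of the same order, with a constant independent of their size. After rescaling, their block restricted isometry constants are therefore bounded away from one. We do not claim that $t_*$ remains the threshold when a particular upper bound is prescribed.

## 4. Numerical Examples

The numbers below are evaluations of the formulas, not simulations. Table 4.1 takes $\lambda=0.1$. Its last row splits the estimate of the second row into two parts.

**Table 4.1.** Weights and critical orders.

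| Estimates $(\rho_j,\nu_j)$ | $\kappa$ | Weights $w(\nu_j)$ | $t_*$ | $t_{1/2}$ |
|---|---|---|---|---|
| none | 1 | none | 10 | 3.308 |
| $(2,\,0.3)$ | 0.4 | 0.189 | 5.622 | 2.945 |
| $(0.5,\,0.9)$, $(1.5,\,0.1)$ | 0.4 | 0, 0.474 | 5.239 | 2.563 |

Theorem 3.3 can also improve two-sided conditions. Take one estimate with $\rho=3$ and $\nu=0.3$, and let $\lambda=1/32$. Then $t_*<5.997$. For large $k$, the condition $\delta_{6k|\mathcal I}\le31/33\approx0.939$ therefore suffices for (1.3), with weight $7/103$ on the estimate. For $p=1$, the condition of [19, Theorem 3.1] allows at most $\sqrt{5/6}\approx0.913$ in this example, whatever the weight, $\alpha$ and $q$.

## 5. Conclusions

For normalized matrices with a lower restricted isometry bound, and assuming rETH, one convex program with explicit weights reaches the best order available to any polynomial-time decoder. Every exponent $p<1$ improves on that order, but the improvement cannot be realized efficiently on the whole class.

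The lower bound is a worst-case statement and says nothing about a particular random ensemble. It uses a positive fraction of the support outside the estimates, located among many more than $k$ blocks. We have not settled the case $\kappa=0$, the endpoint $t=t_*$, or the exact threshold under a prescribed two-sided constant.

## Appendix A

*Proof of Lemma 2.1.* For $\nu\le\frac12$, put $\beta=(1-\lambda)(1-\nu)$ and
$$c=\max\Big\{2,\frac1{1-\beta}\Big\},\qquad u_0=(1-\lambda)c\nu,\qquad u_1=c\beta.\tag{A.1}$$
Then $w(\nu)=1-c\nu\ge0$, $u_0<1$ and $\nu u_1=(1-\nu)u_0$. If $\beta\le\frac12$ then $u_1=2\beta\le1$, and otherwise $u_1=\beta/(1-\beta)>1$. Substitution in the two cases gives
$$\psi'(u_0)=2w(\nu),\quad\psi'(u_1)=-2w(\nu),\quad c=1+\max\{u_1,1\},\quad g(\beta)=u_1+\min\{u_1,1\}.\tag{A.2}$$
Since $\psi(u)=\min\{u,1\}+\frac12u\psi'(u)$, it follows that
$$\nu\psi(u_1)+(1-\nu)\psi(u_0)=\nu\min\{u_1,1\}+(1-\nu)u_0=\Psi(\nu).$$
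For $\nu>\frac12$ put $u_0=u_1=1-\lambda$. Again $\nu\psi(u_1)+(1-\nu)\psi(u_0)=\Psi(\nu)$. Now $w(\nu)=0$ and $\nu u_1\ge(1-\nu)u_0$.

In both cases, concavity shows that the maxima in (2.1) are attained at $u_1$ and $u_0$. Hence $\Psi(\nu)=\nu a(\nu)+(1-\nu)b(\nu)$. Testing (2.1) at the points $u_1,u_0$ that belong to another value $\nu'$ gives
$$\Psi(\nu')\le\nu'a(\nu)+(1-\nu')b(\nu).$$
Thus $\Psi$ is concave, with supergradient $a(\nu)-b(\nu)\ge0$ at $\nu$. This supergradient is continuous in $\nu$, so it is the derivative. The remaining assertions follow. □

## Appendix B

*Proof of Lemma 2.2.* Discard the zero blocks of $h$ and put $\theta_i=\min\{u_i,1\}$. Then
$$V=\sum_i\|h[i]\|_2^2/\theta_i,\qquad X=(1-\lambda)V-\|h\|_2^2.$$
The first two bounds in (2.4) hold term by term, and the third is the Cauchy–Schwarz inequality. Also $V-\|h\|_2^2\le\tau^2s'$, which is the upper bound in (2.3).

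Let $I_i$ be independent Bernoulli variables with means $\theta_i$, and put $v[i]=I_ih[i]/\theta_i$. Since $A$ is normalized,
$$\mathbb E\|Av\|_2^2=\|Ah\|_2^2+\sum_i(\theta_i^{-1}-1)\|A[i]h[i]\|_2^2\le\|Ah\|_2^2+V-\|h\|_2^2.$$
The sum $\sum_{j\ne i}I_j$ has mean and variance at most $s'$. By Chebyshev's inequality, it exceeds $s-1$ with probability at most $\gamma$. Restricting to the event $\sum_jI_j\le s$ therefore gives
$$\mathbb E\|Av\|_2^2\ge\lambda\sum_i\frac{\|h[i]\|_2^2}{\theta_i}\,\mathbb P\Big(\sum_{j\ne i}I_j\le s-1\Big)\ge\lambda(1-\gamma)V.$$
The two estimates give the lower bound in (2.3). □

## Appendix C

*Proof of Lemma 2.6.* Write $N_0=Q^D$ and $\widehat{\mathbf 1_U}=N_0F\mathbf 1_U$. Then $\sum_\xi|\widehat{\mathbf 1_U}(\xi)|^4=N_0^2\,\mathcal E(U)$. Bound the operator norm of $F_{U',U}F_{U',U}^*$ by its Frobenius norm and apply Cauchy–Schwarz. This gives
$$\|F_{U',U}\|^4\le N_0^{-4}\sum_{\xi,\xi'\in U'}|\widehat{\mathbf 1_U}(\xi-\xi')|^2\le N_0^{-3}\sqrt{\mathcal E(U')\,\mathcal E(U)}.$$

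Suppose that $\|F_{U',U}\|>\frac14$. Since $\mathcal E(U')\le K^3N_0^3$, we obtain $\mathcal E(U)\ge4^{-8}K^{-3}N_0^3$. Hence $|U|\ge cN_0$ and $\mathcal E(U)\ge c|U|^3$ for some $c=c(K)>0$. By Lemma 2.5, $U$ has density at least $1/C$ in a coset progression of dimension at most $C$ and size at least $cN_0/C$. Here $C$ depends only on $K$.

The subgroup in this progression is an $\mathbb F_Q$-subspace. After choosing a basis of it, the progression is the injective image of a box $\prod_i\{0,\dots,L_i-1\}$ under an affine map over $\mathbb F_Q$. All sides satisfy $L_i\le Q$, and at most $C$ of them differ from $Q$.

Take $Q>3C$. Fix the coordinates with $L_i\le3C$ so that $U$ still has density at least $1/C$ in the image of the remaining box. This box has at least $cN_0C^{-1}(3C)^{-C}$ points, which exceeds $Q^{D-1}$ when $Q$ is large.

All remaining sides exceed $3C$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most three vanishes on less than a fraction $1/C$ of the box. So every equation of $S_1$ vanishes identically on the affine span of the image of the box. This span has dimension at least $D$, lies in $S_1$ and meets $U$, which is a contradiction. □

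## Appendix D

*Proof of Lemma 2.7.* Take a formula as in Lemma 2.3. In time $2^{o(r)}$ we build an input that, with probability $2^{-o(r)}$, satisfies the promise with a set $T_*$ that reveals the satisfying assignment. A polynomial-time algorithm would then contradict Lemma 2.3.

**Step 1. A matching problem with a unique solution.** Let $r_0=\lceil(\log r)^{1/3}\rceil$, $\Delta=\lceil r/r_0\rceil$ and $\Sigma=\{0,1\}^{r_0}$. After adding variables fixed by unit clauses, divide the variables into a set $P$ of $\Delta$ *slots* with $r_0$ variables each. An assignment is then a map $\phi:P\to\Sigma$.

Distribute the clauses evenly among the slots. The $O(r_0)$ clauses given to slot $i$ involve slots $n_1(i),\dots,n_{r_1}(i)$, where $r_1=O(r_0)$ and repetitions are allowed. Put $n_0(i)=i$. These clauses say that the tuple $(\phi(n_l(i)))_{l=0}^{r_1}$ belongs to a relation $\mathcal R_i\subseteq\Sigma^{r_1+1}$. At most $2^{O(r_0\log r_0)}$ different relations occur.

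A *type* is a pair $(\mathcal R,\mathbf s)$, where $\mathcal R$ is one of these relations and $\mathbf s\in\mathcal R$. There are $2^{O(r_0^2)}=r^{o(1)}$ types, and the satisfying assignment gives every slot a type. Guess the number $N_\vartheta$ of slots of each type $\vartheta$. The guess is correct with probability $2^{-o(r)}$.

Next give each slot an independent tag $j\in\{1,\dots,\Delta\}$ with probability $1/(jH_\Delta)$, where $H_\Delta=\sum_{j\le\Delta}1/j$. The probability that, for every $\vartheta$, the slots of type $\vartheta$ receive exactly the tags $1,\dots,N_\vartheta$ is
$$\prod_\vartheta\Big(N_\vartheta!\prod_{j\le N_\vartheta}\frac1{jH_\Delta}\Big)=H_\Delta^{-\Delta}=2^{-o(r)}.$$
Assume from now on that both events occur.

Let $P'$ be the set of the $\Delta$ triples $(\mathcal R,\mathbf s,j)$ with $1\le j\le N_{(\mathcal R,\mathbf s)}$. Give such a triple the colour $(\mathcal R,j)$, and put $c_l(\mathcal R,\mathbf s,j)=s_l$. Colour each slot by its relation and its tag. A *solution* is a colour-preserving bijection $\varphi:P\to P'$ such that
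$$c_l(\varphi(i))=c_0\big(\varphi(n_l(i))\big)\qquad\text{for all }i,l.\tag{D.1}$$

Sending each slot to its type and tag is a solution. Conversely, for any solution, $c_0\circ\varphi$ satisfies the formula. This assignment, together with (D.1) and the colours, determines $\varphi$. So there is exactly one solution $\varphi$.

**Step 2. Two algebraic sets.** Let $\mathbb F=\mathbb F_Q$, where $Q\ge37$ is a prime that depends only on $\epsilon$ and is chosen in Step 4. Put $J=|\Sigma|$, so that $J\le\Delta$ for large $r$.

On the algebra $\mathcal Z=\mathbb F^P\times\mathbb F^{P'}$, with coordinatewise multiplication, define $\operatorname{tr}z=\sum_{i\in P}z(i)-\sum_{i\in P'}z(i)$. We use the bilinear form $\operatorname{tr}(zz')$ on $\mathcal Z$ and the dot product on $E=\mathbb F^\Sigma\times\mathbb F^P$. Define linear maps
$$\Phi_l:E\to\mathcal Z,\qquad\Phi_l(f,\sigma)=(\sigma\circ n_l,\ f\circ c_l).$$

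Let $\mathbb G=\mathcal Z^{11}\times E^3\times\mathbb F^{\Delta-J}$, with the direct sum of these forms and the dot product on the last factor. Its dimension is $2D$, where $D=13\Delta+J$. Write its points as $(z_1,\dots,z_{11},e_1,e_2,e_3,o)$.

Let $S_1\subseteq\mathbb G$ be defined by
$$\operatorname{tr}(z_a\mathbf 1_{\mathcal C})=\operatorname{tr}(z_az_b)=\operatorname{tr}(z_az_bz_c)=0,\qquad\operatorname{tr}(\Phi_le_j)=\operatorname{tr}(z_a\Phi_le_j)=e_j\cdot e_3=0,$$
for all colour classes $\mathcal C\subseteq P\sqcup P'$, all $a,b,c\le11$, all $l$, and $j=1,2$. Let $S_2\subseteq\mathbb G$ be defined by
$$\operatorname{tr}(z_a^2)=0\quad(a\le11),\qquad e_1\cdot e_3=e_2\cdot e_3=0,\qquad o=0.$$
Both sets can be listed in time $Q^{O(\Delta)}=2^{o(r)}$.

The solution determines the subspaces
$$\Gamma=\{z:\ z(i)=z(\varphi(i))\text{ for all }i\in P\},\qquad\Lambda=\{(f,\ f\circ c_0\circ\varphi):\ f\in\mathbb F^\Sigma\}.$$
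The space $\Gamma$ is a subalgebra that contains every $\mathbf 1_{\mathcal C}$ and on which $\operatorname{tr}$ vanishes. Also $\Gamma^\perp=\Gamma$, and (D.1) gives $\Phi_l\Lambda\subseteq\Gamma$. Therefore
$$Y=\Gamma^{11}\times\Lambda\times\Lambda\times\Lambda^\perp\times\mathbb F^{\Delta-J}\subseteq S_1,\qquad Y^\perp=\Gamma^{11}\times\Lambda^\perp\times\Lambda^\perp\times\Lambda\times\{0\}\subseteq S_2.$$
Both have dimension $D$.

Expand $\operatorname{tr}(z_a^2)$ and $e_j\cdot e_3$ on a coset of $Y$ or $Y^\perp$. Their linear terms vanish only if the $z$- and $e$-components of the shift lie in the corresponding factors. Consequently,
$$\text{no other coset of }Y\text{ lies in }S_1,\text{ and no other coset of }Y^\perp\text{ lies in }S_2.\tag{D.2}$$

**Step 3. The only affine subspace of dimension at least $D$ in $S_1$ is $Y$.** First consider a product of linear subspaces
$$Z_1\times\dots\times Z_{11}\times E_1\times E_2\times E_3\times O\subseteq S_1$$
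of dimension at least $D$. Put $Z=\mathbb F\mathbf 1+\sum_aZ_a$ and $E_0=E_1+E_2$. Since $\operatorname{tr}\mathbf 1=0$, polarizing the equations gives
$$Z\subseteq Z^2\subseteq Z^\perp,\qquad\Phi_lE_0\subseteq Z^\perp,\qquad E_3\subseteq E_0^\perp.$$

Write $\dim Z=\Delta-\delta$. Then $\delta\ge0$ and $\dim Z^2\le\Delta+\delta$. Lemma 2.4 gives a partition of $P\sqcup P'$ into at least $\Delta-3\delta$ parts. Because $\mathbf 1\in Z^2$, the indicator of each part lies in $Z^2\subseteq Z^\perp$, and in particular has trace zero.

It follows that no part is a singleton. A part of size two has one point in $P$ and one in $P'$, and every element of $Z$ is constant on it. Since there are $2\Delta$ points in all, at least $3(\Delta-3\delta)-2\Delta=\Delta-9\delta$ parts have size two.

An element of $Z$ that vanishes on $P$ is thus supported on the at most $9\delta$ unpaired points of $P'$. So the projection of $Z$ to $\mathbb F^P$ has dimension at least $\Delta-10\delta$. If $(0,\sigma)\in E_0$, then $\Phi_0(0,\sigma)=(\sigma,0)\in Z^\perp$, so $\sigma$ is orthogonal to this projection. Hence $\dim E_0\le J+10\delta$. The dimension of the product is therefore at most
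$$11(\Delta-\delta)+2\dim E_0+(J+\Delta-\dim E_0)+(\Delta-J)\le D-\delta.$$

This forces $\delta=0$ and equality throughout. Thus $Z_a=Z$, $E_1=E_2=E_0$, $\dim E_0=J$, $E_3=E_0^\perp$ and $O=\mathbb F^{\Delta-J}$. The $\Delta$ pairs define a bijection $\varphi':P\to P'$. By dimension, $Z=Z^\perp$ is the space of all functions that are constant on these pairs.

The equations $\operatorname{tr}(z_a\mathbf 1_{\mathcal C})=0$ show that $\varphi'$ preserves colours. The inclusion $\Phi_0E_0\subseteq Z$ and $\dim E_0=J$ give $E_0=\{(f,f\circ c_0\circ\varphi'):f\in\mathbb F^\Sigma\}$. The inclusions $\Phi_lE_0\subseteq Z$ then give (D.1) for $\varphi'$. Hence $\varphi'=\varphi$ and the product is $Y$.

Now let $W\subseteq S_1$ be any linear subspace of dimension at least $D$. Order the 15 components of $\mathbb G$ arbitrarily. Let $W_b$ be the projection to component $b$ of those elements of $W$ whose earlier components vanish. Then $\sum_b\dim W_b=\dim W$.

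We claim that $\prod_bW_b\subseteq S_1$. Given $y_b\in W_b$, choose lifts $v^{(b)}\in W$ whose earlier components vanish. The equations have degree less than $Q$, so they vanish on $W$ as formal polynomials. They therefore vanish at $\sum_b\omega^{-b}v^{(b)}$, where $\omega$ is an indeterminate. Each equation is homogeneous in each component separately, so we may multiply component $a$ by $\omega^a$. Setting $\omega=0$ now gives $(y_b)_b\in S_1$, as claimed.

By the product case, $W_1$ is the corresponding factor of $Y$. Any component can be placed first, so $W\subseteq Y$ and hence $W=Y$.

Finally, the equations are homogeneous. If an affine subspace lies in $S_1$, so does its direction space. Together with (D.2), this completes Step 3.

**Step 4. The input.** Put $N_0=Q^D$, $S=S_1\sqcup S_2$ and $T_*=Y\sqcup Y^\perp$.

The space $Y$ projects bijectively onto $D$ coordinates that do not depend on $\varphi$. These are the $P$-coordinates of the $z_a$ and of $e_3$, the $\Sigma$-coordinates of $e_1$ and $e_2$, and $o$. The space $Y^\perp$ projects bijectively onto the other $D$ coordinates. Take as cells the fibres of these two projections in $S_1$ and $S_2$, respectively. There are $\ell=2N_0$ cells, and $T_*$ meets each exactly once.

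Average the unitary Fourier matrices of the forms $c\langle\cdot,\cdot\rangle$ over $c\in\mathbb F\setminus\{0\}$. Let $H$ be the submatrix of this average with rows $S_2$ and columns $S_1$. Its entries are $1/N_0$ where $\langle\xi,v\rangle=0$, and $-1/((Q-1)N_0)$ elsewhere. Define
$$B=\begin{pmatrix}I&-H^{\mathsf T}\\-H&I\end{pmatrix}.$$
This matrix is rational and $\|B\|\le2$. Each Fourier matrix exchanges $\mathbf 1_Y$ and $\mathbf 1_{Y^\perp}$, so $B\mathbf 1_{T_*}=0$.

Let $K_1=3/\epsilon$ and $K=1+64K_1^2$, and choose $Q$ as in Lemma 2.6. By Step 3,
$$\|H_{U',U}\|\le\tfrac14\qquad\text{for }U\subseteq S_1\setminus Y,\ U'\subseteq S_2,\ |U|,|U'|\le KN_0.\tag{D.3}$$
The Fourier transform of a function supported on $Y$ is constant on the cosets of $Y^\perp$. By (D.2) and the Schwartz–Zippel lemma, $S_2$ has density at most $2/Q$ in each coset other than $Y^\perp$. Thus
$$\|H_{S_2\setminus Y^\perp,\,Y}\|\le\sqrt{2/Q}\le\tfrac14.\tag{D.4}$$

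Let $f\perp\mathbf 1_{T_*}$ satisfy $\|f\|_2=1$ and $\|f\|_1\le K_1\sqrt{N_0}$. Form $f'=(f_1',f_2')$ by keeping the entries on $T_*$ and the entries of magnitude greater than $1/(64K_1\sqrt{N_0})$. Then $\|f-f'\|_2\le\frac18$, and each of $f_1',f_2'$ has at most $KN_0$ nonzero entries.

The block $Y^\perp\times Y$ contributes $N_0^{-1}(\sum_Yf_1')(\sum_{Y^\perp}f_2')$ to $\langle f_2',Hf_1'\rangle$. This is nonpositive, because the two sums are opposite. By (D.3) and (D.4),
$$\langle f',(I-B)f'\rangle=2\langle f_2',Hf_1'\rangle\le\|f_1'\|_2\|f_2'\|_2\le\tfrac12.$$
Since $\|I-B\|\le1$, we get $\langle f,(I-B)f\rangle\le\frac34$, and so $\|Bf\|_2\ge\frac14$.

Hence every $f\perp\mathbf 1_{T_*}$ satisfies
$$\|f\|_2\le4\|Bf\|_2+\frac{\|f\|_1}{K_1\sqrt{N_0}}.$$
Projecting an arbitrary $f$ orthogonally to $\mathbf 1_{T_*}$ preserves $Bf$ and at most doubles $\|f\|_1$. As $2\sqrt2/K_1\le\epsilon$, this proves (2.5).

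Finally, $T_*$ determines $\Gamma$, hence $\varphi$, and hence the satisfying assignment. □

## Appendix E

*Proof of Theorem 3.1.* For a vector $h$, write $G(h)=\max\{0,\ \|h_{T^c}\|_{2,1,\mathrm w}-\|h_T\|_{2,1,\mathrm w}\}$. We show that for every $h$ there is $V\ge0$ such that
$$\|h\|_2^2\le V,\qquad\|h\|_{2,1}^2\le2s_*V,\qquad c_0V\le\|Ah\|_2^2+2G(h)\sqrt{V/s_*}.\tag{E.1}$$

Put $s=(1+3\eta)s_*$ and $s'=(1+\eta)s_*$. If $\|h\|_{2,0}\le s'$, take $V=\|h\|_2^2$. Otherwise apply Lemma 2.2. Since $s-1-s'\ge\eta s_*$, we have $\lambda\gamma\le2\lambda/(\eta^2s_*)\le c_0$.

By (2.1), $\sum_i\psi(u_i)\le\operatorname{cost}_\pi(T)+2G(h)/\tau$. Therefore
$$\frac X{1-\lambda}\le-\eta s_*\tau^2+2\tau G(h).$$
Adding $\eta/(1+\eta)$ times the upper bound in (2.3) gives
$$\Big(\frac1{1-\lambda}+\frac\eta{1+\eta}\Big)X\le-\frac{\eta\lambda}{1+\eta}V+2\tau G(h).$$
The bracket lies between $1$ and $3/(2(1-\lambda))$, so $X\le-2c_0V+2\tau G(h)$. The lower bound in (2.3) and the bounds (2.4) now give (E.1).

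Take $h=\hat x-x$. Minimality of $\hat x$ and the triangle inequality give $G(h)\le2\|x_{T^c}\|_{2,1,\mathrm w}$.

For $\ell_2$-bounded noise, $\|Ah\|_2\le2\varepsilon$. For BDS-bounded noise,
$$\|Ah\|_2^2\le\|A^{\mathsf T}Ah\|_{2,\infty}\|h\|_{2,1}\le2\varepsilon\sqrt{2s_*V}.$$
For DS-bounded noise the same holds with $\varepsilon\sqrt{\max_id_i}$ in place of $\varepsilon$.

In each case, solving (E.1) shows that $\sqrt V$ is at most the bracket in (3.1). Interpolating between the first two bounds in (E.1) gives $\|h\|_{2,q}\le(2s_*)^{1/q-1/2}\sqrt V$. □

## Appendix F

*Proof of Theorem 3.2.* **(i)** Optimality of $\pi$ gives $\sum_i\Psi'(\pi_i)(\mathbf 1_T(i)-\pi_i)\le0$ for every $T\in\mathcal F$. Repeat $\pi$ in every group and extend it by zero. By Lemma 2.1, every member of $\mathcal F_R$ has cost at most $R\,t(\mathcal F,\kappa)$. Theorem 3.1 therefore applies for large $R$, with any $\eta\in(0,1]$ such that $(1+3\eta)t(\mathcal F,\kappa)\le t$.

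For the decoder we may replace $\pi$ by a close rational approximation, because $a$ and $b$ are continuous. The weights are then rational. Applying (E.1) to $x$ gives the a priori bound $\|x\|_2\le\|y\|_2/\sqrt{c_0}$. Also by (E.1), a solution of $Ax'=y$ whose objective exceeds that of $x$ by at most $\zeta'$ lies within $2\zeta'/(c_0\sqrt{s_*})$ of $x$. The ellipsoid method finds such a point in polynomial time.

**(ii)** It suffices to treat $d=1$, since we can replace $A$ by $A\otimes I_d$ and place the signal in the first coordinate of each block. We turn a decoder into an algorithm for the problem of Lemma 2.7.

**Step 1. Constants.** The convex hull in (3.2) is closed under decreasing coordinates within $[0,1]$, and $\Psi$ is constant on $[\frac12,1]$. By continuity we can choose rationals $\lambda'\in(\lambda,1)$ and $\kappa'\in(0,\kappa]$, and a list $T^1,\dots,T^J\in\mathcal F$, such that $\pi=J^{-1}\sum_j\mathbf 1_{T^j}$ satisfies $\pi_i\le\frac12$ and
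$$t\le\kappa'g(1-\lambda')+\sum_{i=1}^{m_0}\Psi(\pi_i).\tag{F.1}$$
In (F.1) and in the rest of this proof, $\Psi$, $w$ and the quantities in (A.1) are computed with $\lambda'$.

Put $\pi_0=0$ and $\xi_i=u_0(\pi_i)+u_1(\pi_i)$ for $0\le i\le m_0$. These numbers are rational and positive, and $\xi_i\pi_i=u_0(\pi_i)$. All implied constants below depend only on the data fixed so far. The rational number $\epsilon$ will be chosen last.

**Step 2. The signal.** Let $(S,B)$ be an input as in Lemma 2.7. Encode the elements of $S$ as binary strings $z$ of length $\lceil\log_2|S|\rceil$. Let $\mathcal H$ be the list of all maps
$$\chi(z)=\chi_0+\sum_l\chi_lz_l\pmod J,\qquad\chi_l\in\mathbb Z/J\mathbb Z.$$
We read their values as indices in $\{1,\dots,J\}$. The list has polynomial size, and for uniform $\chi\in\mathcal H$ the values $\chi(z)$ are uniform and pairwise independent. Repeat the list so that $M=\kappa'|\mathcal H|$ is an integer with $M\ge\epsilon^{-4}$.

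We use $R=\ell|\mathcal H|$ groups, indexed by pairs $(\mathcal C,\chi)$ of a cell and a map. Further repetition makes $R$ as large as required. The remaining coordinates are indexed by $S\times\{1,\dots,M\}$ and form *class* $0$. For $i\ge1$, *class* $i$ consists of the $i$-th coordinates of all groups.

For $f\in\mathbb R^S$ define
$$(\Theta f)(z,j)=\xi_0f(z),\qquad(\Theta f)(\mathcal C,\chi,i)=\xi_i\sum_{z\in\mathcal C}f(z)\big(\mathbf 1_{T^{\chi(z)}}(i)-\pi_i\big).$$
Pairwise independence gives
$$\|\Theta f\|_2^2=\Big(M\xi_0^2+|\mathcal H|\sum_{i\ge1}\xi_i^2\pi_i(1-\pi_i)\Big)\|f\|_2^2=O(M)\,\|f\|_2^2.\tag{F.2}$$

Let $\mu$ equal $u_0(\pi_i)$ on class $i$, and put
$$h=\Theta\mathbf 1_{T_*},\qquad x=h+\mu.$$
On the group $(\mathcal C,\chi)$, the support of $x$ is $T^{\chi(z)}$, where $z$ is the element of $T_*$ in $\mathcal C$. In class $0$, its support is $T_*\times\{1,\dots,M\}$, which has $\ell M=\kappa'R$ elements. So the support $T$ of $x$ belongs to $\mathcal F_R$.

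For $i\ge1$, the set $T$ has exactly $\pi_iR$ elements in class $i$. On every class $i\ge0$, the vector $h$ equals $u_1(\pi_i)$ on $T$ and $-u_0(\pi_i)$ off $T$.

**Step 3. The matrix.** For a vector $v$, put $\bar v(z)=M^{-1}\sum_jv(z,j)$. Let $\sigma(v)\in\mathbb R^{m_0+1}$ list the sums of $v$ over the classes. Define
$$A_0v=\Big(v-\xi_0^{-1}\Theta\bar v,\quad\frac{\lceil\sqrt M\,\rceil}{\epsilon}\,B\bar v,\quad\frac{\sigma(v)}{\epsilon\lceil\sqrt R\,\rceil}\Big).$$
This rational matrix can be computed in polynomial time.

Since $\bar x=\xi_0\mathbf 1_{T_*}$, the first two components of $A_0x$ are $\mu$ and $0$. The class sums of $x$ are $\xi_0\kappa'R$ and $\xi_i\pi_iR$. Thus $A_0x$ can be computed without knowing $T_*$.

By (F.2) and $M\ge\epsilon^{-4}$, every column of $A_0$ has norm at most $1+O(\epsilon)$. If $v$ is $tR$-sparse, then $\|\bar v\|_2\le\|v\|_2/\sqrt M$ and $\|\sigma(v)\|_2\le\sqrt{tR}\,\|v\|_2$. Hence $\|A_0v\|_2=O(1/\epsilon)\|v\|_2$, which is the upper bound of Remark 3.3.

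**Step 4. The lower bound.** Let $v$ be a unit vector with support $U$, where $|U|\le tR$. We show that $\|A_0v\|_2^2\ge\lambda'-O(\epsilon)$. We may assume $\|A_0v\|_2\le1$. Then
$$\sqrt M\,\|B\bar v\|_2\le\epsilon,\qquad\|\sigma(v)\|_2=O(\epsilon\sqrt R),\qquad\|\bar v\|_1\le\frac{\sqrt{tR}}M=\sqrt{\frac{t\ell}{\kappa'M}}.$$
By (2.5), $\bar v$ lies within $O(\epsilon/\sqrt M)$ of a multiple of $\mathbf 1_{T_*}$. By (F.2), $\xi_0^{-1}\Theta\bar v$ lies within $O(\epsilon)$ of a multiple of $h$. The first component of $A_0v$ therefore gives
$$\|A_0v\|_2\ge\Big(1-\frac{\langle v,h\rangle^2}{\|h\|_2^2}\Big)^{1/2}-O(\epsilon).\tag{F.3}$$

To bound $\langle v,h\rangle$, define $h^*$ by subtracting the constant $(1-\lambda')w(\pi_i)$ from $h$ on each class $i$. By (A.1) and (A.2),
$$h^*=(1-\lambda')\max\{u_1,1\}\ \text{ on }T,\qquad h^*=-(1-\lambda')\ \text{ off }T.$$
Here and below, $u_0,u_1,c,\beta$ are evaluated at the class of the coordinate.

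Inequality (F.1) gives $|U|\le\sum_Tg(\beta)$, and (A.2) gives $g(\beta)+(u_1^2-1)_+=cu_1$. Therefore
$$\|h^*_U\|_2^2\le(1-\lambda')^2\Big(|U|+\sum_T(u_1^2-1)_+\Big)\le(1-\lambda')\sum_Tu_1(u_0+u_1)=(1-\lambda')\|h\|_2^2.$$
The last equality uses $\pi_iu_1=(1-\pi_i)u_0$ in the classes $i\ge1$, and $u_0=0$ in class $0$.

Since $\|h\|_2^2\ge\xi_0^2\kappa'R$, we conclude that
$$|\langle v,h\rangle|\le\|h_U^*\|_2+\|\sigma(v)\|_1\le\big(\sqrt{1-\lambda'}+O(\epsilon)\big)\|h\|_2.$$
With (F.3), this gives $\lambda_{tR}(A_0)\ge\lambda'-O(\epsilon)$.

**Step 5. Conclusion.** Fix a rational $\gamma_0>1$ with $\gamma_0^2\lambda<\lambda'$. For small enough $\epsilon$, the matrix $A=A_0/\gamma_0$ is normalized and satisfies $\lambda_{tR}(A)\ge\lambda$. Run the decoder on $(A,Ax)$ with accuracy $\xi_0/3$. Its output determines the support of $x$ in class $0$, and hence $T_*$. This contradicts Lemma 2.7. □

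## Appendix G

*Proof of Theorem 3.3.* For (i), let $\pi_i=\nu_j$ on $\tilde T_j$ and $\pi_i=0$ elsewhere. By (2.2) and $\Psi'\ge0$, every admissible set has cost at most $t_*k$. The claims follow from Theorem 3.1 as in part (i) of Appendix F.

For (ii), choose $k_0$ so that all $\rho_jk_0$ and $\nu_j\rho_jk_0$ are integers. Take a ground set with $L$ parts of sizes $\rho_jk_0$. Let $\mathcal F$ consist of the sets with at most $\nu_j\rho_jk_0$ elements in part $j$. The vector that equals $\nu_j$ on part $j$ lies in the convex hull in (3.2), so $t(\mathcal F,\kappa k_0)\ge t_*k_0$.

Put $k=Rk_0$, and let $\tilde T_j$ be the union of the $R$ copies of part $j$. Every member of $\mathcal F_R$ is then admissible. A decoder for some $t<t_*$ would contradict Theorem 3.2(ii), applied with $\kappa k_0$ and $tk_0$. □

## Appendix H

*Proof of Theorem 3.4.* Put $\omega=2(1-\lambda)^{1-p}$. On $[0,1-\lambda]$ the function $\psi$ increases and $\omega u^p\ge2u$. On $[1-\lambda,\infty)$ it decreases and $\omega u^p\le2u$. So $\psi(u)-\omega w(\nu)u^p$ attains its maximum in the first interval, and $\psi(u)+\omega w(\nu)u^p$ attains its maximum in the second. Hence, for all $u\ge0$,
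$$\psi(u)-\omega w(\nu)u^p\le b(\nu),\qquad\psi(u)+\omega w(\nu)u^p\le a(\nu).\tag{H.1}$$
The maximum defining $a_p$ is attained at some $u>1-\lambda$, where $\omega u^p<2u$. Thus $0<a_p<a(0)=g(1-\lambda)$, and $t_p<t_*$.

Let $T$ be the block support of $x$. Suppose that $h\ne0$, that $Ah=0$, and that the objective of (1.2) at $x+h$ is no larger than at $x$. The triangle inequality and the subadditivity of $u\mapsto u^p$ give, as in [19, (B.8)],
$$\|h_{T^c}\|_{2,p,\mathrm w}^p-\|h_T\|_{2,p,\mathrm w}^p\le\alpha\|h\|_{2,q,\mathrm w}^p\le\|h\|_{2,1}^p.\tag{H.2}$$

Fix $t'\in(t_p,t)$. Since $\lambda_{tk}(A)>0$, we have $\|h\|_{2,0}>tk$. Apply Lemma 2.2 with $s=tk$ and $s'=t'k$, so that $\gamma=O(1/k)$. By (2.3), $\lambda(1-\gamma)V\le\tau^2s'$. It follows that $\sum_iu_i\le V/\tau^2=O(k)$, and then the lower bound in (2.3) gives
$$\sum_i\psi(u_i)\ge t'k-O(1).$$

On the other hand, sum (H.1) over all blocks, using $a_p$ in place of $a(0)$ for the blocks of $T$ outside the estimates. With (H.2) and the admissibility of $T$, this gives
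$$\sum_i\psi(u_i)\le t_pk+\omega\Big(\sum_iu_i\Big)^p=t_pk+O(k^p).$$
The implied constants do not depend on $A$, $x$ or $h$. Since $p<1$ and $t'>t_p$, the two bounds contradict each other for large $k$. □
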